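# Learning sparse conditional distribution: A short proof of selection consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of selection consistency for the kernel-based method of Chen, He and Wang (2021), which thresholds gradient norms averaged over quantile levels. The proof uses one convexity inequality twice, followed by the inequalities of Markov and Hoeffding. It also shows that the original theorem is false as printed, because a signal at one quantile level can be lost in the average. For the original estimator and tuning parameters, we prove that recovery succeeds when the averaged signals exceed the threshold by any fixed factor, and fails when one of them falls below it by any fixed factor. In particular, the printed theorem holds for every fixed model with equidistant levels.

**MSC2020 subject classifications:** Primary 62G08; secondary 62G20, 68Q32.

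**Keywords and phrases:** Algorithmic stability, quantile regression, RKHS, selection consistency.

## 1. Introduction

A covariate may influence a response through its location, its spread or its tails. Variable selection for the whole conditional distribution is therefore of interest whenever the mean is an inadequate summary. Chen, He and Wang [2] approach this problem by fitting several quantile regressions in a reproducing kernel Hilbert space (RKHS) and retaining the covariates with large fitted partial derivatives. Their main result, Theorem 3 of [2], asserts that exactly the informative covariates are retained with probability tending to one. Its proof combines truncation of the response, Rademacher complexity, quantitative Attouch–Wets convergence [13] and concentration of Hilbert–Schmidt operators [9].

This paper replaces those tools with an elementary argument. Its contributions are three-fold. (i) We prove selection consistency in about one page, with no restriction on the growth of the dimension or the number of levels, and no moment assumption on the response. (ii) We show that Theorem 3 of [2] cannot be proved verbatim, by giving two examples that satisfy its hypotheses and have recovery probability tending to zero. (iii) We show that our corrected signal condition is sharp. Apart from a boundary case, which we leave undecided, our proof gives the conclusion of [2] whenever that conclusion is true.

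### 1.1. Related works

Thresholding of kernel gradients was studied for least squares by He, Wang and Lv [5]. He, Ge and Feng [4] treat general convex losses, again with empirical processes and functional operators. Both papers consider a single target function, so the difficulty caused by averaging does not arise there.

The stability argument used below is not new. The effect of changing one observation on a regularized kernel estimator was bounded by Bousquet and Elisseeff [1], and Shalev-Shwartz et al. [10] used stability to obtain fast rates for strongly convex objectives. Our Theorem 1 is their argument, read in the RKHS norm and proved here in full. Bounds of the same order follow from the fast rates of [11], or from the general representer theorem [12, Chapter 5], which requires subdifferential calculus for integral functionals. Sharp tail bounds for stable algorithms appear in the recent work [8]. None of these further results is needed here. What we add is the direct passage from stability to selection, the sharp signal condition and the counterexamples.

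### 1.2. Paper organization

Section 2 explains the idea and fixes notation, and Section 3 recalls the estimator. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The results of Section 4 are proved in the Appendix.

## 2. Motivation and background

### 2.1. Motivation

Let $z=(\mathbf x,y)$ be a random element of $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^p$ is compact. Write $Q^*_\tau(\mathbf x)$ for the conditional $\tau$-quantile of $y$, and put $g^*_{l,\tau}=\partial Q^*_\tau/\partial x_l$ and $\|g\|_2^2=Eg(\mathbf x)^2$. The active set is

$$\mathcal A^*=\{l:\|g^*_{l,\tau}\|_2>0\text{ for some }\tau\in(0,1)\}.$$

The definition in [2] says "for any $\tau$", but its proofs use the meaning above. Our counterexamples apply under either reading.

Two observations shorten the analysis. First, the penalty makes the objective strongly convex, so the estimation error can be bounded by changing a single observation, without any supremum over a function class. Second, the square root of the selection statistic is a seminorm of the fitted functions. The triangle inequality replaces these functions by the true ones, and what remains is an average of independent bounded real variables.

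### 2.2. Reproducing kernel

Let $\mathcal H_K$ be the RKHS of a twice continuously differentiable kernel $K$, and let $K_{\mathbf x}=K(\mathbf x,\cdot)$. As in [2], we use the reproducing property and its derivative version [14]: $\partial_lK_{\mathbf x}\in\mathcal H_K$, and every $f\in\mathcal H_K$ satisfies

$$f(\mathbf x)=\langle f,K_{\mathbf x}\rangle_K,\qquad \partial f(\mathbf x)/\partial x_l=\langle f,\partial_lK_{\mathbf x}\rangle_K.\tag{2.1}$$

We retain the standing assumption of [2] that $Q^*_\tau\in\mathcal H_K$, with $\|Q^*_{\tau}\|_K\le R$ at the levels used for some constant $R$. In [2] this bound is part of the constant $c_4$.

## 3. Methodology

Let $z_1,\dots,z_n$ be independent copies of $z$, and let $L_\tau(u)=u(\tau-I_{\{u\le0\}})$. Define

$$\ell_\tau(f,z)=L_\tau(y-f(\mathbf x))-L_\tau(y),\qquad \mathcal E_\tau(f)=E\ell_\tau(f,z),\qquad \mathcal E_{\tau,n}(f)=\frac1n\sum_{i=1}^n\ell_\tau(f,z_i).$$

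Subtracting $L_\tau(y)$ is a standard device [3], which leaves the estimator unchanged and makes the risk finite for every distribution. For $\lambda>0$, set

$$\widehat Q_\tau=\operatorname*{argmin}_{f\in\mathcal H_K}\ \mathcal E_{\tau,n}(f)+\lambda\|f\|_K^2,\qquad \widetilde Q_\tau=\operatorname*{argmin}_{f\in\mathcal H_K}\ \mathcal E_\tau(f)+\lambda\|f\|_K^2 .$$

Both objectives are continuous and strongly convex, so the minimizers exist and are unique. Given deterministic levels $\tau_1,\dots,\tau_m$, the joint problem (3.1) of [2] separates over the levels and is solved by $\widehat Q_{\tau_1},\dots,\widehat Q_{\tau_m}$.

With $\widehat g_{l,\tau}=\partial\widehat Q_\tau/\partial x_l$ and $\|g\|_n^2=n^{-1}\sum_ig(\mathbf x_i)^2$, define the estimated and true scores

$$\widehat s_l=\Big(\frac1m\sum_{k=1}^m\|\widehat g_{l,\tau_k}\|_n^2\Big)^{1/2},\qquad s_l=\Big(\frac1m\sum_{k=1}^m\|g^*_{l,\tau_k}\|_2^2\Big)^{1/2}.$$

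For a threshold $v_n$, the method of [2] selects $\widehat{\mathcal A}=\{l:\widehat s_l^{\,2}>v_n\}$.

## 4. Asymptotic results

The distribution, the kernel, $p$, $m$ and the levels may all depend on $n$, whereas constants do not. Conditions 1–4 are those of [2], with the same numbering.

**Condition 1.** For positive constants $\kappa_1,\kappa_2$, we have $\|K_{\mathbf x}\|_K\le\kappa_1$ and $\|\partial_lK_{\mathbf x}\|_K\le\kappa_2$ for all $\mathbf x$ and $l$.

**Condition 2.** For positive constants $c_1,\theta_1$, we have $\max_k\|\widetilde Q_{\tau_k}-Q^*_{\tau_k}\|_K\le c_1\lambda^{\theta_1}$.

Condition 2 is printed in [2] with an equality sign, but only the upper bound is needed. We begin with the estimation error at a single level.

**Theorem 1.** *Under Condition 1, for every $\tau\in(0,1)$ and $\lambda>0$,*

$$E\|\widehat Q_\tau-\widetilde Q_\tau\|_K^2\le\frac{\kappa_1^2}{2\lambda^2n}.$$

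Since this is a bound in expectation, it can be averaged over any number of levels at no cost. This gives uniform control of the scores.

**Theorem 2.** *Under Conditions 1–2, for every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*

$$\max_{l\le p}|\widehat s_l-s_l|\le\kappa_2\left\{\frac{\kappa_1}{\lambda\sqrt{n\epsilon}}+c_1\lambda^{\theta_1}+R\Big(\frac{\log(4p/\epsilon)}{2n}\Big)^{1/4}\right\}.$$

For selection we take the tuning parameters of [2],

$$\lambda=n^{-1/4},\qquad v_n=\frac{c_6}2\Big(\log\frac{4p}\delta\Big)^{\xi}(\log n)^{1/2}n^{-\Theta},\qquad \Theta=\min\Big\{\frac1{16},\frac{\theta_1}4\Big\},\tag{4.1}$$

where $c_6>0$ and $\xi>1/2$ are constants and $\delta\in(0,1)$ may depend on $n$. In [2] it is further assumed that $\delta>4(\log n)^{-2}E(y^2)$ and that the following conditions hold.

**Condition 3.** For positive constants $c_5,\zeta_1$, we have $|g^*_{l,\tau}(\mathbf x)-g^*_{l,\tau'}(\mathbf x)|\le c_5|\tau-\tau'|^{\zeta_1}$ for all $\mathbf x,l,\tau,\tau'$.

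**Condition 4.** Each $l\in\mathcal A^*$ has a level $\tau_0^l\in(0,1)$ with $\|g^*_{l,\tau_0^l}\|_2^2\ge2v_n$, and $\min_k|\tau_k-\tau_0^l|\to0$ as $m\to\infty$.

Theorem 3 of [2] claims that Conditions 1–4 imply $P(\widehat{\mathcal A}=\mathcal A^*)\to1$ as $n,m\to\infty$. Recovery is in fact governed by the ratio

$$\Gamma_n=\min_{l\in\mathcal A^*}s_l^2/v_n,\qquad\text{where }\min\emptyset=\infty.$$

**Theorem 3.** *Assume Conditions 1–2 and (4.1), and let $n\to\infty$.*

*(a) $P(\widehat{\mathcal A}\subset\mathcal A^*)\to1$.*

*(b) If $\liminf\Gamma_n>1$, then $P(\widehat{\mathcal A}=\mathcal A^*)\to1$.*

*(c) If $\limsup\Gamma_n<1$, then $P(\widehat{\mathcal A}=\mathcal A^*)\to0$.*

Part (c), applied along subsequences, shows that $\liminf\Gamma_n\ge1$ is necessary for consistency. Thus only the boundary $\liminf\Gamma_n=1$ is left undecided. We next express the sufficient condition in terms of Conditions 3 and 4.

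**Corollary 1.** *Assume Conditions 1–4 and (4.1). Then $P(\widehat{\mathcal A}=\mathcal A^*)\to1$ as $n,m\to\infty$ in each of the following cases.*

*(i) For a constant $\gamma>1/2$, we have $s_l^2\ge\gamma\|g^*_{l,\tau_0^l}\|_2^2$ for all $l\in\mathcal A^*$.*

*(ii) The levels are $\tau_k=k/(m+1)$, $v_n\to0$, and for a constant $b>0$ each $l\in\mathcal A^*$ has $\|g^*_{l,\tau}\|_2\ge b$ at some $\tau$.*

The proof in [2] uses the inequality in (i) with $\gamma=1$, up to a remainder. That inequality holds, for example, in location models, where the gradients do not depend on $\tau$.

Case (ii) proves the printed theorem for every fixed distribution and kernel with equidistant levels. Indeed, $b$ then exists because $\mathcal A^*$ is finite, and $\delta>4(\log n)^{-2}E(y^2)$ forces $v_n\to0$. The only exception is $y=0$ almost surely, where $\mathcal A^*$ is empty and Theorem 3(a) applies.

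Finally, the estimation rates in Theorems 1 and 2 of [2] follow from the same argument. They play no role in the proof of Theorem 3, and we record them for completeness.

**Proposition 1.** *Assume Conditions 1–2, $n\ge3$ and $4(\log n)^{-2}E(y^2)<\delta<1$. With probability at least $1-\delta/2$,*

$$\frac1m\sum_{k=1}^m\|\widehat Q_{\tau_k}-\widetilde Q_{\tau_k}\|_K\le2\kappa_1^{1/2}\Big(\frac{\log(4/\delta)\log n}{\lambda^3n}\Big)^{1/4}.$$

*If $\lambda=n^{-1/4}$, then for some $C=C(\kappa_1,\kappa_2,c_1,R)$, with probability at least $1-\delta$,*

$$\max_{l\le p}\frac1m\sum_{k=1}^m\Big|\|\widehat g_{l,\tau_k}\|_n^2-\|g^*_{l,\tau_k}\|_2^2\Big|\le C\Big(\log\frac{4p}\delta\Big)^{1/2}(\log n)^{1/2}n^{-\Theta}.$$

## 5. Counterexamples

The proof of Theorem 3 in [2] expands each $\|g^*_{l,\tau_k}\|_2^2$ around $g^*_{l,\tau_0^l}$ and keeps the cross term for only one value of $k$. The other $m-1$ cross terms can be negative. We show that this gap cannot be closed under Conditions 1–4 alone.

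Fix $p$, let $\mathbf x$ be uniform on $[0,1]\times[-1,1]^{p-1}$, and take $K(\mathbf x,\mathbf u)=\mathbf x^T\mathbf u$. Let $y=ax_1U$, where $0<a\le1$ and $U$ is uniform on $(0,1)$ and independent of $\mathbf x$. Then

$$Q^*_\tau(\mathbf x)=a\tau x_1,\qquad g^*_{1,\tau}=a\tau,\qquad\mathcal A^*=\{1\}.$$

Conditions 1 and 3 hold with $\kappa_1=\sqrt p$ and $\kappa_2=c_5=\zeta_1=1$, and we may take $R=1$.

By uniqueness and sign symmetry in $x_2,\dots,x_p$, we have $\widetilde Q_\tau(\mathbf x)=\beta x_1$, where $\beta$ minimizes $\frac12EL_\tau(aU-\beta)+\lambda\beta^2$. On $(0,a)$ this convex function has derivative $\frac12(\beta/a-\tau)+2\lambda\beta$. Hence $\beta=a\tau/(1+4\lambda a)$, and

$$\|\widetilde Q_\tau-Q^*_\tau\|_K=\frac{4\lambda a^2\tau}{1+4\lambda a}\le4\lambda.\tag{5.1}$$

So Condition 2 holds with $\theta_1=1$. Use (4.1) with $\delta=1/\log n$, and let $n$ be large. Then $\delta$ is in the range required by [2], and $v_n\to0$.

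**Example 1** (Fixed distribution). Take $a=1$, $m=n$, $\tau_k=k/n^2$ for $k<m$, and $\tau_m=\frac12+2\lambda$. By (5.1), Condition 2 holds even with equality, for $c_1=2$. Condition 4 holds with $\tau_0^1=\frac12$. However, $s_1^2\le2/n$, so $\Gamma_n\to0$.

**Example 2** (Equidistant levels). Take $a^2=5v_n/2$ and $\tau_k=k/(m+1)$, with $m\to\infty$ at any rate. Condition 4 holds with $\tau_0^1=0.9$, since $0.81a^2>2v_n$. However,

$$s_1^2=a^2\,\frac{2m+1}{6(m+1)}<\frac{a^2}3,\qquad\text{so }\Gamma_n<\frac56 .$$

In both examples Theorem 3(c) gives $P(\widehat{\mathcal A}=\mathcal A^*)\to0$. Thus neither a fixed distribution nor equidistant levels suffices alone, although the two together do.

## 6. Summary

Selection consistency of the method of [2] follows from the stability of a strongly convex minimizer and the triangle inequality. The estimator and its tuning need no change. The minimal signal condition must be placed on the average over the levels actually used, and the critical value of that average is the threshold itself.

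## Appendix: Technical proofs

**Lemma 1.** *Let $F,G:\mathcal H_K\to\mathbb R$ be convex. If $f$ minimizes $F+\lambda\|\cdot\|_K^2$ and $h$ minimizes $G+\lambda\|\cdot\|_K^2$, then*

$$2\lambda\|f-h\|_K^2\le(G-F)(f)-(G-F)(h).$$

**Proof of Lemma 1.** Compare $f$ with $f+t(h-f)$, use the convexity of $F$, divide by $t$ and let $t\downarrow0$. This gives $0\le F(h)-F(f)+2\lambda\langle f,h-f\rangle_K$. Symmetrically, $0\le G(f)-G(h)+2\lambda\langle h,f-h\rangle_K$. Add the two inequalities. ∎

**Proof of Theorem 1.** We drop the subscript $\tau$. Since $L_\tau$ is convex and 1-Lipschitz, (2.1) shows that $\ell(\cdot,z)$ is convex and $\kappa_1$-Lipschitz on $\mathcal H_K$. It vanishes at $0$, so comparison with $f=0$ gives $\|\widehat Q\|_K,\|\widetilde Q\|_K\le\kappa_1/\lambda$. All expectations below are therefore finite.

Let $\widehat Q'$ be the estimator computed after replacing $z_1$ by $z_1'$. The two empirical risks differ by $n^{-1}\{\ell(\cdot,z_1')-\ell(\cdot,z_1)\}$, which is $(2\kappa_1/n)$-Lipschitz. Lemma 1 gives

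$$\|\widehat Q-\widehat Q'\|_K\le\frac{\kappa_1}{\lambda n}.\tag{A.1}$$

Take $z_1'$ to be an independent copy of $z$. Then $\widehat Q'$ has the law of $\widehat Q$ and is independent of $z_1$, so $E\mathcal E(\widehat Q)=E\ell(\widehat Q',z_1)$. By symmetry in the observations, $E\mathcal E_n(\widehat Q)=E\ell(\widehat Q,z_1)$. Since $\widetilde Q$ is deterministic, $E(\mathcal E-\mathcal E_n)(\widetilde Q)=0$. Lemma 1 with $F=\mathcal E_n$ and $G=\mathcal E$, followed by (A.1), now yields

$$2\lambda E\|\widehat Q-\widetilde Q\|_K^2\le E(\mathcal E-\mathcal E_n)(\widehat Q)=E\{\ell(\widehat Q',z_1)-\ell(\widehat Q,z_1)\}\le\frac{\kappa_1^2}{\lambda n}.\qquad∎$$

**Proof of Theorem 2.** Put

$$D=\Big(\frac1m\sum_k\|\widehat Q_{\tau_k}-\widetilde Q_{\tau_k}\|_K^2\Big)^{1/2},\qquad \bar s_l=\Big(\frac1m\sum_k\|g^*_{l,\tau_k}\|_n^2\Big)^{1/2}.$$

By (2.1), $|\partial f(\mathbf x)/\partial x_l|\le\kappa_2\|f\|_K$. The triangle inequality and Condition 2 therefore give, for all $l$,

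$$|\widehat s_l-\bar s_l|\le\kappa_2\Big(\frac1m\sum_k\|\widehat Q_{\tau_k}-Q^*_{\tau_k}\|_K^2\Big)^{1/2}\le\kappa_2(D+c_1\lambda^{\theta_1}).$$

By Theorem 1 and Markov's inequality, $D\le\kappa_1/(\lambda\sqrt{n\epsilon})$ with probability at least $1-\epsilon/2$.

Next, $\bar s_l^{\,2}$ is the average of the $n$ independent variables $m^{-1}\sum_kg^*_{l,\tau_k}(\mathbf x_i)^2$. They have mean $s_l^2$ and lie in $[0,B]$, where $B=\kappa_2^2R^2$. Hoeffding's inequality [6] gives $P(|\bar s_l^{\,2}-s_l^2|>Bt)\le2e^{-2nt^2}$ for $t>0$. By a union bound, with probability at least $1-\epsilon/2$, all $l$ satisfy

$$|\bar s_l-s_l|\le|\bar s_l^{\,2}-s_l^2|^{1/2}\le\kappa_2R\Big(\frac{\log(4p/\epsilon)}{2n}\Big)^{1/4}.$$

Adding the two bounds completes the proof. ∎

**Proof of Theorem 3.** For fixed $\epsilon$ and $\lambda=n^{-1/4}$, the square of the bound in Theorem 2 is

$$O\big(n^{-\theta_1/2}+(\log4p)^{1/2}n^{-1/2}\big).$$

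For $n\ge3$ we have $v_n\ge\frac{c_6}2(\log4p)^{1/2}n^{-\Theta}$, and $\Theta<\min\{\theta_1/2,1/2\}$. Hence

$$\max_{l\le p}|\widehat s_l-s_l|/\sqrt{v_n}\to0\quad\text{in probability}.$$

Covariate $l$ is selected exactly when $\widehat s_l/\sqrt{v_n}>1$. Since $s_l=0$ for $l\notin\mathcal A^*$, part (a) follows. Moreover, $\min_{l\in\mathcal A^*}\widehat s_l/\sqrt{v_n}=\sqrt{\Gamma_n}+o_P(1)$, and $\mathcal A^*\subset\widehat{\mathcal A}$ exactly when this minimum exceeds $1$. This proves (b) and (c). ∎

**Proof of Corollary 1.** In case (i), Condition 4 gives $\Gamma_n\ge2\gamma>1$.

In case (ii), put $r=\min\{1,(b/(2c_5))^{1/\zeta_1}\}$. By Condition 3, each active $l$ has $\|g^*_{l,\tau}\|_2\ge b/2$ on a subinterval of $(0,1)$ of length at least $r$. That interval contains at least $rm-1$ levels, so $s_l^2\ge(r-1/m)b^2/4$ and $\Gamma_n\to\infty$.

Theorem 3(b) applies in both cases. ∎

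**Proof of Proposition 1.** Here, and only here, we use McDiarmid's inequality [7]: if a function $W$ of $n$ independent variables changes by at most $c$ when one variable changes, then $P(W>EW+c\sqrt{nt/2})\le e^{-t}$ for $t>0$.

By (A.1), this applies to $D$ with $c=\kappa_1/(\lambda n)$. With Theorem 1 it gives

$$D\le\frac{\kappa_1\sqrt{2\log(4/\delta)}}{\lambda\sqrt n}$$

with probability at least $1-\delta/4$.

Since $\ell_\tau(f,z)\ge-|y|$, comparison with $f=0$ also gives $\lambda\|\widehat Q_\tau\|_K^2\le n^{-1}\sum_i|y_i|$ and $\lambda\|\widetilde Q_\tau\|_K^2\le E|y|\le\log n$ for all $\tau$. The sample mean exceeds $\log n$ with probability at most $E(y^2)/(\log n)^2<\delta/4$. Outside that event, $D\le2\sqrt{(\log n)/\lambda}$. The geometric mean of the two bounds on $D$ proves the first assertion, whose left side is at most $D$.

Now let $\lambda=n^{-1/4}$ and $w=(\log(4p/\delta)\log n)^{1/2}\ge1$. On the event just obtained,

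$$\Delta:=D+c_1\lambda^{\theta_1}\le(2\kappa_1^{1/2}+c_1)w^{1/2}n^{-\Theta}.$$

By (2.1), the left side of the second assertion is at most $\kappa_2^2\Delta(2R+\Delta)+\max_lT_l$, where

$$T_l=\frac1m\sum_k\Big|\|g^*_{l,\tau_k}\|_n^2-\|g^*_{l,\tau_k}\|_2^2\Big|.$$

Bounding each mean absolute deviation by a standard deviation gives $ET_l\le B/\sqrt n$, and changing one observation changes $T_l$ by at most $B/n$. McDiarmid's inequality and a union bound give $\max_lT_l\le2Bw/\sqrt n$ with probability at least $1-\delta/2$. The total is at most $Cwn^{-\Theta}$. ∎
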